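\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\nb}{\nabla_x}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vs}{\vspace{2mm}}

\begin{document}

\begin{center}
{\Large \bf A Simple Proof for the Parameterized Family of\\[1mm]
Stochastic Particle Flow Filters}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vs

\begin{abstract}
Why do the stochastic particle flows of Dai and Daum solve the flow equation
for every value of their parameter matrix? Why is there no other linear
solution? We answer both questions with one scalar identity. The flow equation
says that a certain residual does not depend on the state. For these flows the
residual is, up to a constant, the Taylor formula for the log-likelihood after
one Newton step for the log-density. Both logarithms are quadratic, so the
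formula is exact and the step ends at the same point from every state. This
proves the theorem under its original assumptions, without computing the
Jacobian of the drift or solving a matrix equation. The same identity shows
that the family contains all linear flows with state-independent diffusion.
Unbiasedness in the linear Gaussian case then follows by integration by parts.
\end{abstract}

\noindent
{\bf Keywords.} particle flow filters, Bayesian inference, Fokker--Planck
equation, Newton's method, unbiasedness
\vs

\section{Introduction}

A Bayesian filter may represent a distribution by parameters, as the Kalman
filter does \cite{Kal}, or by samples, as particle filters do \cite{AMGC}.
Particle filters absorb a measurement by reweighting, and most of the weight
may end up on very few samples. Daum and Huang \cite{DH2007} proposed instead
to transport the samples along a homotopy from the prior to the posterior.
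Many such particle flows are now available, both deterministic \cite{DHN2010}
and stochastic \cite{BG,DH2013,DHN2016}. A recent survey is \cite{KH}.

Dai and Daum \cite{DD} brought several of these flows into one family indexed
by a square matrix $K$. Their main theorem, Theorem 2.1 of \cite{DD}, states
that every member solves the flow equation when the gradients of the log-prior
and the log-likelihood are linear. They also showed that the family contains
every linear solution, and that its members have the correct mean and
covariance in the linear Gaussian case. Each of the three statements is proved
there by its own matrix calculation.

This paper has two aims. The first is a proof of the main theorem that rests
on two facts about a quadratic function: its second order Taylor formula is
exact, and Newton's method finds its stationary point in one step. The second
is to deduce the other two statements from that proof. The theorems are due to
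Dai and Daum, and our contribution is the argument. No result of \cite{DD} is
used in it.

Section 2 states the main theorem and its converse. Section 3 treats the
distribution of the particles. Section 4 discusses special cases and earlier
proofs, and Section 5 concludes. The proofs are collected in the Appendix. Our
theorems carry the same numbers as their counterparts in \cite{DD}.
\vs

\noindent
{\em Notations}.

Vectors are columns, and $A\geq 0$ means that the symmetric matrix $A$ is
positive semi-definite. A scalar function $\phi$ has gradient $\nb\phi$ and
Hessian $\nb\nb^T\phi$. A vector function $f$ has Jacobian
$\nb f=[\partial f_i/\partial x_j]$. We write $\nb^T(pQ)\nb$ for
$\sum_{i,j}\partial^2(pQ_{ij})/\partial x_i\partial x_j$. As in \cite{DD}, a
``linear'' function of $x$ may have a constant term. A ``quadratic'' function
is a polynomial of degree at most two.

\section{Derivation of the Parameterized Flows}

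Let $g(x)$ be the prior density of $x\in\R^n$ and $h(x)$ the likelihood of a
given measurement, both positive and smooth. The densities
\begin{equation}
p(x,\lambda)=\frac{g(x)h^{\lambda}(x)}{c(\lambda)},\qquad \lambda\in[0,1],
\label{hom}
\end{equation}
with normalizing factor $c(\lambda)$, lead from the prior to the posterior. A
particle moves according to
\begin{equation}
dx=f(x,\lambda)\,d\lambda+q\,dw_\lambda,\qquad Q=qq^T,
\label{flow}
\end{equation}
where $w_\lambda$ is a standard Brownian motion. Throughout, as in the
theorems of \cite{DD}, the symmetric matrix $Q$ may depend on $\lambda$ but
not on $x$.

We want $p$ to satisfy the Fokker--Planck equation of (\ref{flow}). Define the
{\em residual}
\begin{equation}
r=\log h+\dv f+f^T\nb\log p-\frac{1}{2p}\nb^T(pQ)\nb .
\label{res}
\end{equation}
Since $\partial p/\partial\lambda=p\,(\log h-c'/c)$ and
$\dv(pf)=p\,(\dv f+f^T\nb\log p)$, we have
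\begin{equation}
\frac{\partial p}{\partial\lambda}+\dv(pf)-\frac12\nb^T(pQ)\nb
=p\,\Big(r-\frac{c'}{c}\Big).
\label{fp}
\end{equation}
The Fokker--Planck equation says that the left side vanishes, so it requires
$\nb r=0$. Written out by the product rule, $\nb r=0$ is the flow equation of
\cite{DH2013,DD}:
\begin{equation}
\begin{split}
\nb\log h={}&-(\nb\nb^T\log p)f-\nb\dv f-(\nb f)^T(\nb\log p)\\
&+\nb\Big[\frac{1}{2p}\nb^T(pQ)\nb\Big].
\end{split}
\label{cond}
\end{equation}
Thus {\em solving (\ref{cond}) means making $r$ independent of $x$}. We work
with $r$ and never use the expanded form. Denote
\[
S=\nb\nb^T\log p,\qquad L=\nb\nb^T\log h .
\]

{\sc Theorem 2.1.} {\em Suppose that
\begin{itemize}
\item[(A1).] $\nb\log g$ and $\nb\log h$ are linear in $x$;
\item[(A2).] $S$ is invertible for each $\lambda\in[0,1]$.
\end{itemize}
Let $K(\lambda)\in\R^{n\times n}$ be any matrix that does not depend on $x$.
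Then (\ref{cond}) holds for
\begin{equation}
f=S^{-1}\big[-\nb\log h+KS^{-1}\nb\log p\big],
\label{f}
\end{equation}
\begin{equation}
Q=S^{-1}(K+K^T-L)S^{-1}.
\label{Q}
\end{equation}
}

The condition $Q\geq0$ imposed in \cite{DD} is needed only for a factor $q$ to
exist. The proof uses no sign condition on $Q$, $S$ or $L$, and no regularity
of $K$ in $\lambda$.

By (A1), the functions $\log g$, $\log h$ and $\log p$ are quadratic in $x$,
so $S$ and $L$ do not depend on $x$. The setting of \cite{DD} also admits
densities restricted to an open support, such as exponential densities. In
that case we let the logarithms stand for quadratic functions on all of $\R^n$
with the given gradients. This leaves (\ref{cond}) unchanged, since it involves
only their derivatives.

The reason for the theorem is that, for the pair (\ref{f})--(\ref{Q}),
\[
r=\log h\big(x-S^{-1}\nb\log p\big)+\text{a term independent of }x .
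\]
The argument of $\log h$ is the Newton iterate for $\log p$ started at $x$,
and it is the same point for every $x$.

The diffusion matrix can be prescribed in advance.
\vs

{\sc Corollary 2.1.} {\em Suppose that (A1) and (A2) hold, and let
$Q(\lambda)\geq0$ be given. Then (\ref{cond}) holds for this $Q$ and the drift
(\ref{f}) with $K=\frac12(SQS+L)+W$, where $W(\lambda)$ is any skew-symmetric
matrix.}
\vs

There are no further linear solutions.
\vs

{\sc Theorem 2.2.} {\em Suppose that (A1) and (A2) hold. If $f$ is linear in
$x$, $Q$ does not depend on $x$, and the pair satisfies (\ref{cond}), then it
has the form (\ref{f})--(\ref{Q}) for exactly one $K(\lambda)$. If $Q\geq0$,
then $K+K^T-L\geq0$.}
\vs

The last inequality defines the admissible parameters in
\cite[Definition 2.1]{DD}. Hence $f$ belongs to the solution space considered
there.

\section{Distribution of the Particles}

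Write the drift (\ref{f}) as $f=A(\lambda)x+b(\lambda)$. In this section we
take $K$ to be integrable on $[0,1]$, for instance continuous, and $Q\geq0$,
so that (\ref{flow}) is well defined. The moment equations associated with
(\ref{flow}) are
\begin{equation}
\frac{d\mu}{d\lambda}=A\mu+b,\qquad
\frac{dP}{d\lambda}=AP+PA^T+Q .
\label{mom}
\end{equation}
Their solutions are understood to be absolutely continuous.
\vs

{\sc Theorem 3.1.} {\em Let the prior be Gaussian with mean $x_{prior}$ and
positive definite covariance $P_g$. Let the measurement be $z=Hx+v$, where $v$
is zero mean Gaussian noise with positive definite covariance $R$. Then
$p(\cdot,\lambda)$ is Gaussian, and its mean $\mu(\lambda)$ and covariance
$P(\lambda)$ are the unique solutions of (\ref{mom}) with $\mu(0)=x_{prior}$
and $P(0)=P_g$.

Moreover, if $x(0)$ has density $g$ and is independent of $w$, then the
particle $x(\lambda)$ defined by (\ref{flow}), (\ref{f}) and (\ref{Q}) has
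density $p(\cdot,\lambda)$ for every $\lambda\in[0,1]$.}
\vs

Independent particles therefore form an independent sample from the posterior
at $\lambda=1$. Their sample mean and sample covariance (with divisor $N-1$
for $N$ particles) are unbiased, and they are consistent by the strong law of
large numbers.

\section{Special Cases and Earlier Proofs}

The choice $K=L/2$ gives $Q=0$ and the Exact Flow of \cite{DHN2010}. The
choice $K=0$ gives the stochastic flow of \cite{DHN2016}. Both identifications
are made in \cite[Theorem 4.1]{DD}. We now describe the arguments closest to
ours.
\vs

\noindent
{\em 1. Matching coefficients} \cite{DD}. The original proof works with the
vector equation (\ref{cond}). It quotes a formula for the gradient of the
diffusion term, posits a drift with two unknown matrices, and computes the
Jacobian of that drift. It then solves two matrix equations and changes
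parameters to reach $K$. Theorem 2.2 is obtained by analyzing the difference of
two solutions. Theorem 3.1 is checked by differentiating explicit formulas for
the mean and covariance.

One can shorten the first of these proofs by substituting
(\ref{f})--(\ref{Q}) directly into (\ref{cond}). This still requires the
Jacobian, the gradient of the diffusion term, and a cancellation among
noncommuting matrix products. In the scalar form the only cancellation is
$u^TKu=u^TK^Tu$, and what remains is Taylor's formula.
\vs

\noindent
{\em 2. The scalar equation} \cite{BG}. Equation (\ref{fp}) goes back to Daum
and Huang, and Bunch and Godsill state it as the governing equation of exact
flows \cite[Theorem 2.1]{BG}. They center their flows at the moving mean and
verify by substitution a subfamily with one scalar parameter $\gamma\geq0$
\cite[Proposition 3.3]{BG}. In our notation it is $K=\frac12(L-\gamma S)$. The
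use of the scalar equation and the centering are thus not new.
\vs

\noindent
{\em 3. Adding dynamics that preserve the density} \cite{BN,MCF}. Adding
$B\nb\log p$ to the drift and $B+B^T$ to $Q$, for a matrix $B$ independent of
$x$, does not change the left side of (\ref{fp}). This principle is familiar
from Markov chain Monte Carlo \cite{MCF}, and the disappearance of $K$ from the
residual is an instance of it. Bartosh and Naesseth
\cite[Theorem 1 and Proposition 2]{BN} describe all linear flows with given
Gaussian marginals. They construct a deterministic flow from a square root of
the covariance, add a diffusion with its score correction, and classify the
linear fields that preserve the density. That description is not tied to the
homotopy (\ref{hom}). To recover Theorems 2.1 and 2.2 from it, one needs
$-S$ to be positive definite and must still convert the result to the form
(\ref{f})--(\ref{Q}).
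\vs

Daum and Huang \cite{DH2013} already remarked that their drift resembles
Newton's method. The step that we have not found in earlier work is the
evaluation of the residual as the log-likelihood at the Newton iterate. Dai
and Daum study the family further in \cite{DD2,DD3}, whose full texts were not
available to us.

\section{Conclusions}

For the flows of Dai and Daum, the residual of the flow equation equals the
log-likelihood at the stationary point of $\log p$, up to a term free of $x$.
This identity proves their main theorem. Any other linear flow adds a
nonconstant polynomial to the residual, which proves completeness of the
family. The Gaussian moments follow by integration. The finite time stability
results of \cite{DD} concern a separate question and are not treated here.

\newpage
\begin{center}
{\Large \bf Appendix}
\end{center}

We begin with the two facts about quadratic functions.
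\vs

\noindent
{\sc Lemma A.1.} Let $\phi$ be quadratic with Hessian $B$.
\begin{itemize}
\item[(a)] $\phi(x-u)=\phi(x)-u^T\nb\phi(x)+\frac12u^TBu$ for all
$x,u\in\R^n$.
\item[(b)] If $B$ is invertible, then $x-B^{-1}\nb\phi(x)$ does not depend on
$x$.
\end{itemize}
Part (a) is Taylor's formula, and (b) holds because
$\nb\phi(x)=Bx+\nb\phi(0)$.
\vs

\noindent
{\sc Proof of Theorem 2.1}

Fix $\lambda$ and put $u=S^{-1}\nb\log p$. By Lemma A.1(b), the point
$\mu=x-u$ does not depend on $x$. Differentiating $\nb p=pSu$ gives
$\nb\nb^Tp=p\,(S+Suu^TS)$. Hence, for any linear $f$ and any $Q$ independent
of $x$, (\ref{res}) reads
\begin{equation}
r=\log h+u^TSf-\tfrac12u^TSQSu+\kappa ,
\label{a_r}
\end{equation}
where $\kappa=\dv f-\frac12\tr(QS)$ does not depend on $x$.

Equations (\ref{f}) and (\ref{Q}) say that $Sf=Ku-\nb\log h$ and
$SQS=K+K^T-L$. The terms containing $K$ cancel in (\ref{a_r}), and
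Lemma A.1(a) gives
\begin{equation}
r-\kappa=\log h(x)-u^T\nb\log h(x)+\tfrac12u^TLu=\log h(x-u)=\log h(\mu).
\label{a_key}
\end{equation}
So $\nb r=0$, which is (\ref{cond}). \hfill$\Box$
\vs

\noindent
{\sc Proof of Corollary 2.1}

This $K$ satisfies $K+K^T-L=SQS$, which is (\ref{Q}). \hfill$\Box$
\vs

\noindent
{\sc Proof of Theorem 2.2}

The function $Sf+\nb\log h$ is linear in $u=x-\mu$, so it equals $Ku+k$ for a
unique matrix $K$ and vector $k$. Let $D$ be the symmetric matrix
$K+K^T-L-SQS$. Then (\ref{a_r}) and (\ref{a_key}) give
\[
r-\kappa=\log h(\mu)+k^Tu+\tfrac12u^TDu .
\]
This polynomial is constant only if $k=0$ and $D=0$, and these two equations
are (\ref{f}) and (\ref{Q}). Finally, $Q\geq0$ implies
$K+K^T-L=SQS\geq0$. \hfill$\Box$
\vs

\noindent
{\sc Proof of Theorem 3.1}

Here $\log p$ is quadratic with negative definite Hessian
$S=-P_g^{-1}-\lambda H^TR^{-1}H$. Thus (A1) and (A2) hold, and $p$ is a
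Gaussian density with parameters smooth in $\lambda$. This justifies
differentiation under the integral sign and integration by parts below.

By Theorem 2.1, the factor $r-c'/c$ in (\ref{fp}) does not depend on $x$. The
left side of (\ref{fp}) has integral zero and $p$ has integral one, so this
factor is zero. Multiplying (\ref{fp}) by a polynomial $\phi(x)$ and
integrating by parts, we obtain
\[
\frac{d}{d\lambda}\int\phi\,p\,dx
=\int\Big[f^T\nb\phi+\tfrac12\tr(Q\,\nb\nb^T\phi)\Big]p\,dx .
\]
The choice $\phi=x_i$ gives the first equation in (\ref{mom}). The choice
$\phi=x_ix_j$ gives
\[
\frac{d}{d\lambda}(P+\mu\mu^T)=AP+PA^T+Q+(A\mu+b)\mu^T+\mu(A\mu+b)^T,
\]
and hence the second. The initial values come from $p(\cdot,0)=g$. The
solutions are unique because (\ref{mom}) is linear with integrable
coefficients.

The statement about the particle follows by the usual variation of constants.
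Let the invertible matrix $\Psi(\lambda)$ solve $d\Psi/d\lambda=-\Psi A$ with
$\Psi(0)=I$. By (\ref{flow}) and (\ref{mom}),
\[
\Psi\,(x-\mu)=x(0)-x_{prior}+\int_0^\lambda\Psi q\,dw,\qquad
\Psi P\Psi^T=P_g+\int_0^\lambda\Psi Q\Psi^T\,d\tau .
\]
The stochastic integral is a continuous martingale with deterministic
quadratic covariation $\int_0^\lambda\Psi Q\Psi^Td\tau$. By L\'evy's
characterization, it is a zero mean Gaussian vector with that covariance,
independent of $x(0)$. Therefore $\Psi(x-\mu)$ is Gaussian with mean zero and
covariance $\Psi P\Psi^T$. Since $\Psi$ is invertible, $x(\lambda)$ has density
$p(\cdot,\lambda)$. \hfill$\Box$

\end{document}
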